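\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\en}{\mathrm{end}}

\title{Bilevel Optimization under Blockwise Smoothness:\\ New Lower Bounds and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao, Gong and Liu showed that $\widetilde O(\epsilon^{-4})$ stochastic gradients and Hessian-vector products find an $\epsilon$-stationary point of a nonconvex, strongly convex bilevel problem, even when the upper-level curvature grows with the gradient in each block of variables. Their hypotheses also bound three derivatives that couple the two blocks. We determine how far these couplings can be relaxed. Exactly one is needed for the rate: the mixed Hessian of the lower level must be Lipschitz in the upper-level variable. If it is kept and the other two are deleted, the complexity remains $\widetilde\Theta(\epsilon^{-4})$. If it alone is deleted, the complexity becomes $\Theta(\epsilon^{-5})$, and if all three are deleted it becomes $\Theta(\epsilon^{-6})$. In the last two cases the optimal exponents are $3$ and $4$ with exact gradients, and $7$ and $10$ with stochastic gradients alone. We also find the exact exponents for every higher order of smoothness in the lower-level variable; no finite order restores $\epsilon^{-4}$. The lower bounds hold for all randomized algorithms. They rest on a zero-chain built from a binary tree, whose levels are stored in separate lower-level coordinates.
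\end{abstract}

\section{Introduction}

Many learning problems choose a representation $x$ while a second model $y$ is fitted on top of it. They take the bilevel form
\begin{equation}\label{eq:bp}
\min_{x\in\R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y),
\end{equation}
where $g(x,\cdot)$ is strongly convex and $f$ may be nonconvex. \citet{hao} studied \eqref{eq:bp} with $x$ a recurrent network and $y$ its last layer. They gave each block its own pair of relaxed smoothness constants. Their algorithm, BO-REP, uses $\widetilde O(\epsilon^{-4})$ stochastic gradients and Hessian-vector products (HVPs). The single-level bound of \citet{arj23} shows that this exponent cannot be lowered, so we ask how much the hypotheses can be weakened.

Some of these hypotheses concern one block while the other is held fixed. They describe a network with a frozen head, or a head on frozen features. Others couple the blocks. Apart from a bound on $g_{xy}$, which makes $y^*$ Lipschitz and which we always keep, there are three couplings. Informally, they bound the mixed derivatives
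\[
f_{xy},\qquad g_{xyy},\qquad g_{xxy}.
\]
The evidence in \citet[Appendices G and H]{hao} is reported block by block and concerns $f$ alone. It is therefore natural to ask whether smoothness within each block is enough. Table~\ref{tab} gives the answer for every subset of the three couplings.

\begin{table}[t]
\centering
\caption{Oracle complexity of finding an $\epsilon$-stationary point. In every row $g$ is smooth and $\nabla_{yy}g$ is Lipschitz in $y$. In $\B_q$, the derivatives of $g(x,\cdot)$ of orders $2,\dots,q$ are bounded. Adding a bound on $f_{xy}$ changes none of the last four rows.}\label{tab}
\smallskip\small
\begin{tabular}{lcccc}
\toprule
Class & Couplings assumed & Exact & Stochastic HVP & Stochastic gradient\\
\midrule
\citet{hao} & all three & -- & $\widetilde\Theta(\epsilon^{-4})$ & --\\
\citet{gu,pan} & all three & -- & -- & $\Theta(\epsilon^{-6})$\\
\midrule
$\B^\tau$ (this work) & $g_{xxy}$ & $\widetilde\Theta(\epsilon^{-2})$ & $\widetilde\Theta(\epsilon^{-4})$ & $\widetilde\Theta(\epsilon^{-6})$\\
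$\B^\rho$ (this work) & $g_{xyy}$ & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-5})$ & $\Theta(\epsilon^{-7})$\\
$\B_3$ (this work) & none & $\Theta(\epsilon^{-4})$ & $\Theta(\epsilon^{-6})$ & $\Theta(\epsilon^{-10})$\\
$\B_q$ (this work) & none & $\Theta(\epsilon^{-2-\frac2{q-2}})$ & $\Theta(\epsilon^{-4-\frac2{q-2}})$ & $\Theta(\epsilon^{-4-\frac6{q-2}})$\\
\bottomrule
\end{tabular}
\end{table}

Two obstacles stand in the way. First, the strongest known lower bounds \citep{gu,pan,wu} use a chain of $\Theta(\epsilon^{-2})$ hidden directions and store most of it in $f$. We need much longer chains, which a smooth $f$ cannot hold. Second, without the couplings $\Phi$ need not be relaxed smooth, and $y^*(x)$ must be followed to an accuracy at which periodic updates are too costly. Our contributions are the following.
\begin{itemize}
\item We construct a multiscale zero-chain and embed it in a smooth lower-level function. This gives the lower bounds in the last four rows of Table~\ref{tab}, for all randomized algorithms. The instance behind $\Omega(\epsilon^{-5})$ satisfies every assumption of \citet{hao} except the Lipschitz continuity of $\nabla_{xy}g$ in $x$.
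\item We give an algorithm that matches these bounds under unbounded smoothness, with no logarithmic loss in $\B_q$ and $\B^\rho$.
\item In $\B^\tau$ the algorithm uses $O(\epsilon^{-4}\log(1/\epsilon))$ HVP oracle calls. At constant success probability, the rate of BO-REP thus needs neither of the other two couplings, nor light-tailed noise.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the techniques we borrow.

\section{Preliminaries and Problem Setup}

We write $u=(x,y)$ and use Euclidean and operator norms. The closed ball of radius $R$ about $w$ is $\ball(w,R)$. With $\nabla_{xy}g\in\R^{d_x\times d_y}$, define
\[
z(u)=[\nabla_{yy}g(u)]^{-1}\nabla_yf(u),\qquad \bar\nabla(u)=\nabla_xf(u)-\nabla_{xy}g(u)z(u).
\]

\begin{assumption}[Relaxed smoothness within each block]\label{a1}
The function $f$ is $C^1$. Let $r_0=\min\{1,(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}\}$. Whenever $\|x-x'\|\le r_0$ and $\|y-y'\|\le r_0$,
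\begin{align*}
\|\nabla_xf(x,y)-\nabla_xf(x',y)\|&\le(L_{x,0}+L_{x,1}\|\nabla_xf(x,y)\|)\|x-x'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x,y')\|&\le(L_{y,0}+L_{y,1}\|\nabla_yf(x,y)\|)\|y-y'\|.
\end{align*}
\end{assumption}
\noindent\textbf{Remark.} Assumption 1 of \citet{hao} lets both blocks move in each inequality. Here only one block moves.

\begin{assumption}\label{a2}
Let $q\ge3$ be an integer. (i) $\|\nabla_yf(x,y^*(x))\|\le M$ for all $x$. (ii) $\nabla g$ is $L$-Lipschitz, $\nabla_yg$ is $C^1$, and each $g(x,\cdot)$ is $\mu$-strongly convex. (iii) For each $x$ and $2\le m\le q-1$, the map $y\mapsto\nabla_y^mg(x,y)$ exists and is $\rho$-Lipschitz. (iv) $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le D$.
\end{assumption}
\noindent\textbf{Remark.} By the implicit function theorem, $y^*$ is $\kappa$-Lipschitz with $\kappa=L/\mu$. Moreover $\Phi$ is $C^1$, with $\nabla\Phi(x)=\bar\nabla(x,y^*(x))$.

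\begin{definition}
The class $\B_q$ consists of all pairs $(f,g)$, in any dimensions, that satisfy Assumptions~\ref{a1} and~\ref{a2}. A pair in $\B_3$ belongs to $\B^\rho$ if each $\nabla_{yy}g(\cdot,y)$ is $\rho$-Lipschitz. It belongs to $\B^\tau$ if each $\nabla_{xy}g(\cdot,y)$ is $\tau$-Lipschitz. We set $\lambda=2/(q-2)$ for $\B_q$ and $\lambda=1$ for $\B^\rho$.
\end{definition}
\noindent\textbf{Remark.} The class of \citet{hao} is contained in $\B^\rho\cap\B^\tau$. In both $\B^\rho$ and $\B^\tau$ we take $q=3$.

\begin{assumption}\label{a3}
One of three oracles is available, and each call uses a fresh sample. The \emph{exact} oracle returns $\nabla f(u)$ and $\nabla g(u)$. The \emph{stochastic gradient (SG)} oracle returns unbiased estimates $\nabla F$ and $\nabla G$ of them, each with variance at most $\sigma^2$. The \emph{HVP} oracle returns these estimates and also the products of $\nabla_{xy}G$, $\nabla_{xy}G^\top$ and $\nabla_{yy}G$ with chosen vectors. These random matrices are unbiased, with mean squared error at most $\sigma^2$.
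\end{assumption}

A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla\Phi(x)\|\le\epsilon$. An algorithm chooses its queries and its output as measurable functions of earlier answers and a random seed.

We fix $q$ and all the constants above. They are positive, except that $L_{x,1}$, $L_{y,1}$ and $D$ may vanish, and we assume $L>\mu$. The letter $C$ and asymptotic notation hide only these constants, and $\epsilon$ is sufficiently small in terms of them. A tilde also hides powers of $\log(1/\epsilon)$.

\section{Construction, Algorithm and Theoretical Analysis}

\subsection{Main Challenges and Design}

Both bounds use the same scales. For a working accuracy $\eb$ proportional to $\epsilon$, put
\begin{equation}\label{eq:scales}
b=\eb^{\,\lambda},\qquad \eta=\eb b,\qquad r=\eb\sqrt b,\qquad
N=\begin{cases}1&\text{exact},\\ \eb^{-2}&\text{HVP},\\ (\eb b)^{-2}&\text{SG}.\end{cases}
\end{equation}
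The hypergradient can change by $\eb$ when $x$ moves by $\eta$ or $y$ moves by $r$. The length $b$ is the usable step for finite differences in $y$, and $N$ is the cost of one hypergradient estimate. The complexity will be of order $N/(\epsilon\eta)$. For $\B^\tau$ the formula for $N$ is the same, but the hard instance uses $b=\eta=\eb$ and the algorithm uses $b=\eta=r=\eb/\log(1/\eb)$.

\paragraph{Main Challenges.} A chain with slope $\epsilon$ and links of length $\eta$ has curvature $\epsilon/\eta\asymp1/b$. This is too much for $f$. The function $g$ can absorb it if the chain is coupled to $y$ only in a window of width $b$, since the curvature is then multiplied by $b$. However, such a window holds only a function of size $b$, while the chain descends by a constant amount. We therefore need a chain that splits into levels, with the rough levels small and the large levels smooth. No level except the finest may reveal a new direction.

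\paragraph{The Tree Chain.} Fix three $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\chi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
\item $\phi$ is nonincreasing, equals $3$ on $(-\infty,\frac14]$ and $0$ on $[3,\infty)$, and has $\phi'\le-1$ on $[\frac12,2]$.
\item $\phi_0$ is nonincreasing, equals $3$ on $(-\infty,-2]$ and $0$ on $[2,\infty)$, and has $\phi_0'\le-1$ on $[-1,1]$.
\end{itemize}
Let $s=2^{0.9}$, $T=2^J$ and $R=s^{5J}$. For $0\le j\le J$, let $\mathcal I_j$ be the set of dyadic intervals of length $2^j$ in $[0,T]$. Put $\mathcal I_j=\emptyset$ for $j>J$. An interval $I\in\mathcal I_j$ has right endpoint $\en(I)$. If $j\ge1$, it also has midpoint $\md(I)$, left half $I^-$ and right half $I^+$. For $t\in\R^T$ and such an $I$, set
\[
\chi_I=\chi(t_{\md(I)}/s^j),\qquad P_{[0,T]}=1,\qquad P_{I^-}=(1-\chi_I)P_I,\qquad P_{I^+}=\chi_IP_I .
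\]
Thus $P_I$ is the probability that a random descent from the root visits $I$. Let $B_0=3$ and $B_j=2B_{j-1}+6s^j$, so that $B_j\le90\cdot2^j$. Define
\begin{align*}
A_I&=\phi_0(t_{\en(I)}),& V_I&=A_I &&(I\in\mathcal I_0),\\
A_I&=s^j\phi(t_{\md(I)}/s^j)+s^j\phi(t_{\en(I)}/s^j),& V_I&=A_I+B_{j-1}(1-\chi_I)&&(I\in\mathcal I_j,\ j\ge1).
\end{align*}
Let $\delta(t)$ be the distance from $t$ to $[-\frac14,\infty)^T$. The levels and the chain are
\begin{equation}\label{eq:chain}
h_j(t)=\sum_{I\in\mathcal I_j}P_I(t)V_I(t)+s^j\bigl(3-\phi(\delta(t)/s^j)\bigr),\qquad H=\sum_{j=0}^{5J}h_j .
\end{equation}
A leaf starts the next coordinate moving, and its ancestors push that coordinate over longer and longer distances until its gate opens. The last term of $h_j$ penalizes negative coordinates.

\paragraph{The Bilevel Instance.} Take $\eb=\Lambda\epsilon$ for a large constant $\Lambda$. Let $T$ be the largest power of two with $180\epsilon\eta T\le\Delta$. Let $U\in\R^{d\times T}$ have orthonormal columns, and define
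\begin{gather*}
\pi(w)=(1-\chi(\|w\|/R))\,w,\qquad \Gamma(w)=\frac{(\|w\|-R/2)_+^2}{2\sqrt R},\qquad \psi(v)=(1-\chi(|v|))\,v,\\
t(x)=U^\top\pi(x/\eta),\qquad \tilde h_j(x)=2\epsilon\eta\,[h_j(t(x))-h_j(0)].
\end{gather*}
Put $a_j=\frac M32^{-0.1j}$, $b_j=2^{0.6j}b$ and $\bar\mu=(\mu+L)/2$. Let $n$ be the first index with $b_n>1$, so that $1\le n\le5J$. For $x\in\R^d$ and $y=(y^{(0)},\dots,y^{(n-1)})$, set
\begin{equation}\label{eq:inst}
\begin{aligned}
f(x,y)&=\sum_{j<n}a_jy^{(j)}+\sum_{j=n}^{5J}\tilde h_j(x)+2\epsilon\eta\,\Gamma(x/\eta),\\
g(x,y)&=\frac{\bar\mu}2\|y\|^2-\sum_{j<n}g_j(x,y),\qquad g_j(x,y)=\frac{\bar\mu b_j}{a_j}\,\tilde h_j(x)\,\psi(y^{(j)}/b_j).
\end{aligned}
\end{equation}
At each call the oracle draws $\xi\sim\mathrm{Bernoulli}(1/N)$ and differentiates
\begin{equation}\label{eq:oracle}
F=f,\qquad G=g-(N\xi-1)g_0 .
\end{equation}
When $\xi=0$, the finest level is absent from both functions.

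\paragraph{Algorithm Design.} Now take $\eb=c\epsilon$ for a small constant $c$. Round $N$ up to an integer, and enlarge it to a sufficiently large constant for the exact oracle. Let $M'=M+(L_{y,0}+L_{y,1}M)r_0$. Every run of SGD below uses the step sizes $2/(\mu(t+8\kappa^2))$, $t=0,1,\dots$.

Choose weights $\omega_0,\dots,\omega_{q-1}$ with $\sum_i\omega_ip(i)=p'(0)$ for every polynomial $p$ of degree below $q$. For a unit vector $v$ and a function $\varphi$, write
\[
\mathsf D_{h,v}\varphi(x,y)=\frac1h\sum_{i=0}^{q-1}\omega_i\,\varphi(x,y+ihv).
\]
The HVP oracle estimates $\nabla_{xy}g\,z$ and $\nabla_{yy}g\,z$ directly. With the other two oracles we use the two blocks of $\|z\|\,\mathsf D_{b,z/\|z\|}\nabla G$, taken to be zero if $z=0$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Set $x_0=0$, $z_{-1}=0$, $v=0$ and $K=\lceil24\Delta/(\epsilon\eta)\rceil$. Obtain $y_0$ by $\lceil r^{-2}\rceil$ SGD steps on $g(0,\cdot)$, starting from $0$. For $k=0,\dots,K-1$, with $u_k=(x_k,y_k)$:
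\begin{enumerate}
\item Obtain $z_k$ from $z_{k-1}$ by $N$ SGD steps on $z\mapsto\frac12z^\top\nabla_{yy}g(u_k)z-\nabla_yf(u_k)^\top z$, projected onto $\ball(0,M'/\mu)$. If $k=0$, use $N+\lceil1/\eb\rceil$ steps.
\item Let $m_k$ be the mean of $N$ estimates of $\nabla_xf(u_k)-\nabla_{xy}g(u_k)z_k$.
\item Set $x_{k+1}=x_k-\eta m_k/\|m_k\|$, with $0/0=0$.
\item With the HVP oracle, obtain $y_{k+1}$ by \texttt{Track}. Otherwise use $N$ SGD steps on $g(x_{k+1},\cdot)$, starting from $y_k$.
\end{enumerate}
Output one of $x_0,\dots,x_{K-1}$, chosen uniformly.

\smallskip
\texttt{Track}. Move $x$ from $x_k$ to $x_{k+1}$ in $\lceil\eta/r^2\rceil$ equal substeps. A substep from $u=(x,y)$ to $u^+=(x^+,y^+)$ performs
\[
y^+=y-c_0rv,\qquad v^+=(1-r^2)\bigl(v+\widehat J\,(u^+-u)\bigr)+r^2\nabla_yG(u^+).
\]
Here $c_0$ is a small constant, and $\widehat J=[\nabla_{xy}G^\top,\ \nabla_{yy}G]$ is sampled at a uniform point of the segment $[u,u^+]$. The vector $v$ is kept between calls.
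}}
\medskip

The reason for \texttt{Track} is cost. Run at accuracy $r$, the periodic schedule of \citet[Lemma 2]{hao} spends about $r^{-3}$ samples per unit of movement. In $\B_3$ this totals $\epsilon^{-7}$. \texttt{Track} spends $O(r^{-2})$ per unit of movement.

\subsection{Main Results}

For $\B_q$ and $\B^\rho$, let $e_*$ equal $2+\lambda$, $4+\lambda$ and $4+3\lambda$ for the exact, HVP and SG oracles, respectively. For $\B^\tau$, let it equal $2$, $4$ and $6$.

\begin{theorem}[Lower bound]\label{thm:low}
Fix one of these classes and one of the oracles. There is $c_1>0$ such that the following holds for all small $\epsilon$. For every randomized algorithm making at most $c_1\epsilon^{-e_*}$ calls, there is an instance in the class on which its output is $\epsilon$-stationary with probability at most $1/5$.

The instance has $d_x=\mathrm{poly}(1/\epsilon)$, $d_y=O(\log(1/\epsilon))$ and $y^*(0)=0$. Its upper level is noiseless and is the sum of an $L_{x,0}$-smooth function of $x$ and a linear function of $y$. For the HVP oracle, $\|\nabla_yG-\nabla_yg\|\le\sigma$ surely. For $\B^\rho$ and $\B^\tau$, the matrix $\nabla_{yy}g$ is jointly $\rho$-Lipschitz and $\nabla_{xy}g$ is $\tau$-Lipschitz in $y$.
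\end{theorem}
\noindent\textbf{Remark.} By Markov's inequality, the bound also applies to guarantees in expectation. It applies as well to guarantees of the kind stated for BO-REP, which hold in expectation on an event of high probability. The proof allows each call to reveal $F$ and $G$ on an arbitrarily small neighborhood of the query, so function values do not help.

\begin{theorem}[Upper bound]\label{thm:up}
On $\B_q$ and $\B^\rho$, Algorithm 1 makes $O(\epsilon^{-e_*})$ calls and outputs an $\epsilon$-stationary point with probability at least $2/3$. On $\B^\tau$ it does so with $O(\epsilon^{-2}\log^2\frac1\epsilon)$ exact calls, $O(\epsilon^{-4}\log\frac1\epsilon)$ HVP calls, or $O(\epsilon^{-6}\log^3\frac1\epsilon)$ SG calls.
\end{theorem}
\noindent\textbf{Remark.} The hard instances have $f_{xy}=0$ and bounded upper-level smoothness, while the algorithm needs neither. Hence the exponents depend neither on the coupling $f_{xy}$ nor on $L_{x,1}$ and $L_{y,1}$.

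\subsection{Sketch of the Proof}\label{sec:sketch}

Theorem~\ref{thm:low} follows from the first two lemmas below and a random choice of $U$. Theorem~\ref{thm:up} follows from the other four and a descent inequality. Appendices~\ref{app:tech}--\ref{app:thm} contain the complete proofs. We write $t_{\le i}$ for $t$ with all coordinates after the $i$th set to zero.

\begin{lemma}[Tree Chain]\label{l:tree}
The functions in \eqref{eq:chain} have the following properties, with an absolute constant $C$.
\begin{enumerate}
\item[(a)] $0\le h_j\le C2^j$, $\|\nabla h_j\|\le C2^{0.1j}$, and $\nabla h_j$ is $C2^{-0.8j}$-Lipschitz.
\item[(b)] $H(0)\le90T$, $\|\nabla H\|\le CT$, and $\langle\nabla H(t),t\rangle\ge-CT^2$.
\item[(c)] If $t_T\le1$ and $\|t\|\le R$, then $\|\nabla H(t)\|\ge1$.
\item[(d)] Let $0\le i<T$, and suppose $|t_m|<\frac14$ for all $m>i$. Then $h_j(t)=h_j(t_{\le i})$ for $j\ge1$, and $h_j(t)=h_j(t_{\le i+1})$ for all $j$.
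\end{enumerate}
\end{lemma}
\noindent\textbf{Remark.} Part (a) is the feature we need beyond a standard zero-chain. Its bounds hold on all of $\R^T$ and do not depend on $T$, so each level fits in its own window.

\begin{lemma}[Validity of the Instance]\label{l:valid}
For large $\Lambda$ and small $\epsilon$, the instance \eqref{eq:inst}--\eqref{eq:oracle} lies in the chosen class, satisfies Assumption~\ref{a3}, and has the regularity and noise properties listed in Theorem~\ref{thm:low}. Moreover $y^*(0)=0$, and $t_T(x)\le1$ implies $\|\nabla\Phi(x)\|>\epsilon$.
\end{lemma}

The remaining lemmas concern an arbitrary member of the class and use the scales of the algorithm. Their constants do not depend on $c$.

\begin{lemma}[Regularity of the Lower Level]\label{l:g}
(a) For every unit vector $v$, at every point,
\[
\|\mathsf D_{b,v}\nabla_xg-\nabla_{xy}g\,v\|+\|\mathsf D_{b,v}\nabla_yg-\nabla_{yy}g\,v\|\le C\eb .
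\]
(b) The matrices $\nabla_{xy}g$ and $\nabla_{yy}g$ change by at most $C\eb$ when $x$ moves by at most $\eta$ and $y$ moves by at most $r$.
\end{lemma}
\noindent\textbf{Remark.} No modulus of continuity for $\nabla_{xy}g$ is assumed in $\B_3$. The proof shows that it is nevertheless $\frac13$-H\"older in $x$ and $\frac12$-H\"older in $y$.

\begin{lemma}[Stability of the Hypergradient]\label{l:stab}
Let $\mathcal S=\{x:\Phi(x)\le\Phi(0)+\Delta\}$ and $R_0=r_0/(2+2\kappa)$. Suppose $x\in\mathcal S$, $\|x'-x\|\le\eta$ and $\|y-y^*(x)\|\le R_0$. Then $\|z(x',y)\|\le M'/\mu$, and
\[
\|z(x',y)-z(x,y^*(x))\|+\|\bar\nabla(x',y)-\nabla\Phi(x)\|\le C\eb\,\bigl(1+\|y-y^*(x)\|/r\bigr).
\]
In particular, $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le C\eb$.
\end{lemma}
\noindent\textbf{Remark.} This is the only place where unbounded smoothness enters.

\begin{lemma}[Lower-level Tracking]\label{l:track}
For every $k$, $\E\|y_k-y^*(x_k)\|^2\le Cr^2$.
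\end{lemma}

\begin{lemma}[Error of the Hypergradient Estimator]\label{l:err}
Let $\mathcal E_k$ be the event that $x_i\in\mathcal S$ and $\|y_i-y^*(x_i)\|\le R_0$ for all $i\le k$. Then $\E\bigl[\mathbf 1_{\mathcal E_k}\|m_k-\nabla\Phi(x_k)\|\bigr]\le C\eb$.
\end{lemma}
\noindent\textbf{Remark.} The event $\mathcal E_k$ is determined before the samples for $z_k$ and $m_k$ are drawn, so restricting to it does not bias them.

\section{Conclusion}

Among the three couplings assumed by \citet{hao}, the Lipschitz continuity of $\nabla_{xy}g$ in $x$ is necessary and sufficient for the rate $\widetilde O(\epsilon^{-4})$. Without it, the problem remains solvable in polynomially many calls, and we have found the exact exponents for three oracles.

Our results treat the problem constants as fixed and let the dimension grow, and the upper bounds hold with constant probability. We do not know whether the logarithms for $\B^\tau$ are necessary. We also leave open whether $O(\epsilon^{-6})$ is attainable in $\B_3$ without the transposed product used by \texttt{Track}, which BO-REP does not call.

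\appendix

\section{Related Work}\label{app:related}

\paragraph{Bilevel Optimization.} Joint Lipschitz continuity of $\nabla_{xy}g$ and $\nabla_{yy}g$ is the usual hypothesis behind the rate $\epsilon^{-4}$ \citep{ji,masoba}, in a line of work begun by \citet{gw}. \citet{cjz} prove lower bounds in terms of the condition number. For stochastic gradients alone, \citet{kwon} prove $\Omega(\epsilon^{-6})$ with a locally reliable oracle. The standard oracle is treated by \citet{gu} and \citet{gap}. \citet{pan} and \citet{wu} obtain $\Theta(\epsilon^{-4-2/p})$ under order-$p$ smoothness in $y$, and are the closest works to ours. Their classes keep all three couplings and add higher mixed derivatives, so $\Phi$ is smooth and the exponent is at most $6$.

\paragraph{Unbounded Smoothness.} Relaxed smoothness is due to \citet{clip}, and its coordinatewise form to \citet{craw}. After \citet{hao}, single-loop and accelerated bilevel methods were given by \citet{slip,accbo}. These retain the couplings studied here.

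\paragraph{Techniques.} Zero-chains, random rotations, bounded reparametrizations and Bernoulli oracles follow \citet{carmon} and \citet{arj23}. Coupling a small part of a chain to $y$ at a narrow scale appears in \citet{gu,pan,wu}. Our $\psi$ is the truncated identity of \citet{gu}, and our reference run is a simulation argument of the kind in \citet{wu}. The weights $P_I$ are those of a soft decision tree \citep{jj}. The exponent $1+1/\nu$ for single-level objectives with $\nu$-H\"older gradient is not new. It does not transfer to our classes directly, since the lift $g=\frac12(y-h(x))^2$ of such an objective $h$ is not smooth.

For the upper bound, higher-order differences with a projected linear-system iterate are used as in \citet{pan,wu}. The recursion for $v$ is Hessian-based variance reduction \citep{sfw,arj20}, and \citet{stable} use Hessians to predict the motion of $y^*$. Lemmas~\ref{l:landau} and~\ref{l:mixed} are dimension-free forms of classical arguments of Landau, Bernstein and Marchaud \citep{nik,devore}. What we add is the tree chain, its embedding level by level, and the resulting complexity bounds.

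\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{l:landau}
Suppose $|w|\le A$ on $\ball(x,\ell)$ and $\nabla w$ is $\alpha$-H\"older there with constant $B$. Then $\|\nabla w(x)\|\le2A/\ell+B\ell^\alpha$.
\end{lemma}
\begin{proof}
For every unit vector $v$, $|w(x+\ell v)-w(x)-\ell\langle\nabla w(x),v\rangle|\le B\ell^{1+\alpha}$.
\end{proof}

\begin{lemma}\label{l:mixed}
Let $\alpha,\beta,R_1\in(0,1]$, and let $\varphi$ be $C^1$ on $\ball(x,R_1)\times\ball(y,R_1)$ with $\|\nabla\varphi\|\le A$. Suppose $\nabla_x\varphi$ is $\alpha$-H\"older in $x$ and $\nabla_y\varphi$ is $\beta$-H\"older in $y$, both with constant $A$. Put $\gamma=\alpha(1+\beta)/(1+\alpha)\le1$. For $0<\|e\|\le R_1$,
\[
\|\nabla_x\varphi(x,y+e)-\nabla_x\varphi(x,y)\|\le\begin{cases}C\|e\|^\gamma,&\gamma<1,\\ C\|e\|\log(2/\|e\|),&\gamma=1,\end{cases}
\]
where $C$ depends only on $A,\alpha,\beta,R_1$.
\end{lemma}
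\begin{proof}
Write $p(e)=\nabla_x\varphi(x,y+e)-\nabla_x\varphi(x,y)$. For $2\|e\|\le R_1$, consider
\[
w=\varphi(\cdot,y+2e)-2\varphi(\cdot,y+e)+\varphi(\cdot,y).
\]
We have $|w|\le A\|e\|^{1+\beta}$, and $\nabla w$ is $\alpha$-H\"older with constant $4A$. Apply Lemma~\ref{l:landau} with $\ell=R_1(\|e\|/R_1)^{(1+\beta)/(1+\alpha)}$. Since $\nabla w(x)=p(2e)-2p(e)$, we obtain $\|p(e)\|\le\frac12\|p(2e)\|+C\|e\|^\gamma$.

For general $e$, iterate this $m$ times, where $m\ge0$ is maximal with $2^m\|e\|\le R_1$:
\[
\|p(e)\|\le2^{1-m}A+C\|e\|^\gamma\sum_{i<m}2^{-(1-\gamma)i}.
\]
The claim follows from $2^{-m}\le2\|e\|/R_1$ and $m\le\log_2(1/\|e\|)$.
\end{proof}

\begin{lemma}\label{l:sgd}
Consider a $\mu$-strongly convex, $L$-smooth function whose global minimizer $w^*$ lies in a closed convex set. Run SGD projected onto that set, with step sizes $\gamma_t=2/(\mu(t+8\kappa^2))$. Suppose the conditional bias has norm at most $\beta$ and the conditional variance is at most $\varsigma^2$. Then $d_t=\E\|w_t-w^*\|^2$ satisfies $d_m\le C(d_0/m^2+\varsigma^2/m+\beta^2)$ for $m\ge1$.
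\end{lemma}
\begin{proof}
Since $\gamma_t\le\mu/(4L^2)$ and $2\beta\sqrt{d_t}\le\mu d_t/2+2\beta^2/\mu$,
\begin{align*}
d_{t+1}&\le(1-2\gamma_t\mu)d_t+2\gamma_t\beta\sqrt{d_t}+\gamma_t^2(2L^2d_t+2\beta^2+\varsigma^2)\\
&\le(1-\gamma_t\mu)d_t+C\gamma_t\beta^2+\gamma_t^2\varsigma^2 .
\end{align*}
With $l=t+8\kappa^2$, this gives $l(l-1)d_{t+1}\le(l-1)(l-2)d_t+Cl\beta^2+C\varsigma^2$. Sum over $t<m$.
\end{proof}

\section{Proofs of the Lemmas in Section~\ref{sec:sketch}}

\subsection{Proof of Lemma~\ref{l:tree}}

\emph{Part (a).} Fix a unit vector $v$ and put $\Sigma_j^l=\sum_{I\in\mathcal I_j}|\partial_v^lP_I|$ for $j\le J$. Then $\Sigma_j^0=1$ and $\Sigma_J^1=\Sigma_J^2=0$. The product rule gives
\[
\Sigma_{j-1}^1\le\Sigma_j^1+Cs^{-j},\qquad \Sigma_{j-1}^2\le\Sigma_j^2+Cs^{-j}\Sigma_j^1+Cs^{-2j}.
\]
Summing geometric series yields $\Sigma_j^l\le Cs^{-lj}$ for $l=0,1,2$. Also $|\partial_v^lV_I|\le C2^js^{-lj}$ for $I\in\mathcal I_j$. Hence the $l$th derivative of $\sum_{I\in\mathcal I_j}P_IV_I$ has norm at most $C2^js^{-lj}=C2^{(1-0.9l)j}$.

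The penalty in $h_j$ lies in $[0,3s^j]$. Let $\Pi$ be the projection onto $[-\frac14,\infty)^T$, and put $w=t-\Pi t$. The gradient of the penalty is $-\phi'(\|w\|/s^j)\,w/\|w\|$. It vanishes for $\|w\|\le s^j/4$, so it is bounded by $C$ and is $Cs^{-j}$-Lipschitz in $w$. Since $w$ is a $1$-Lipschitz function of $t$, (a) follows.

\emph{Monotonicity.} Put $W_I=A_I$ for a leaf. For $I\in\mathcal I_j$ with $j\ge1$, put
\[
W_I=A_I+(1-\chi_I)(B_{j-1}+W_{I^-})+\chi_IW_{I^+}.
\]
Then $W:=W_{[0,T]}=\sum_IP_IV_I$, and induction shows $0\le W_I\le B_j$. In $\partial_iW_I$, the nonnegative quantity $\partial_i\chi_I$ is multiplied by $W_{I^+}-B_{j-1}-W_{I^-}\le0$. Dropping these terms and unrolling the recursion gives
\begin{equation}\label{eq:mono}
\partial_iW\le\sum_IP_I\,\partial_iA_I,\qquad\text{where every }\partial_iA_I\le0 .
\end{equation}
The penalties also have nonpositive partial derivatives.

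\emph{Part (b).} We have $H(0)=W(0)\le B_J\le90T$. At any $t$, only a bounded number of indices $j$ satisfy $\delta(t)/s^j\in[\frac14,3]$. So the penalties have total gradient norm at most $C$, and $\|\nabla H\|\le CT^{0.1}$. Each $\partial_iH$ is nonpositive, and it vanishes when $t_i\ge3s^J=3T^{0.9}$. Therefore $\langle\nabla H(t),t\rangle\ge-3T^{0.9}\sqrt T\,\|\nabla H(t)\|\ge-CT^2$.

\emph{Part (c).} Suppose first that some $t_i<-1$. Then $\frac34<\delta(t)\le R$, so $\delta(t)/s^j\in[\frac12,2]$ for some $0\le j\le5J$. The gradient of the $j$th penalty has norm at least $1$. Its entries are nonpositive, as are those of the rest of $\nabla H$. Thus $\|\nabla H\|\ge1$.

Now suppose that all $t_i\ge-1$. By \eqref{eq:mono}, it suffices to find $I$ and $i$ with $P_I=1$ and $\partial_iA_I\le-1$. Start at the root. At $I\in\mathcal I_j$ with $j\ge1$ and $P_I=1$, we are done if $t_{\md(I)}\in[s^j,2s^j]$. Otherwise $\chi_I\in\{0,1\}$, and we pass to the half of weight one.

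If this never stops, we obtain $I_J\supset\dots\supset I_0$, all of weight one. Let $i=\en(I_0)$. If $t_i\le1$, then $\partial_iA_{I_0}\le-1$. If $t_i>1$, then $i<T$. So there is $j\geq1$ with $i=\md(I_j)=\en(I_{j-1})=\dots=\en(I_0)$. The descent went left at $I_j$, which means $t_i<s^j$. Choose $m\in\{1,\dots,j\}$ with $s^{m-1}\le t_i\le s^m$. Then $t_i/s^m\in[\frac12,1]$, and $i$ is the midpoint or the right endpoint of $I_m$. Hence $\partial_iA_{I_m}\le-1$.

\emph{Part (d).} Replacing a coordinate in $(-\frac14,\frac14)$ by zero does not change $\delta$, any $P_I$, or any $V_I$ with $I\notin\mathcal I_0$. It remains to consider the leaves $[m-1,m]$ with $m\ge i+2$. Such a leaf lies in the right half of the interval with midpoint $m-1$. The gate of that interval is zero because $m-1>i$. So the leaf has weight zero. \qed

\subsection{Proof of Lemma~\ref{l:valid}}

In this proof $C$ does not depend on $\Lambda$. A bound on a second derivative in $x$ means a Lipschitz bound on the first derivative.

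\emph{Derivative bounds.} The map $\pi$ is the identity on $\ball(0,R)$. It satisfies $\|\pi\|\le2R$, $\|D\pi\|\le C$ and $\|D^2\pi\|\le C/R$. Since $R\ge s^j$ for $j\le5J$, Lemma~\ref{l:tree}(a) gives, for $0\le l\le2$ and $0\le m\le q$,
\begin{equation}\label{eq:der}
\|D^l\tilde h_j\|\le C\epsilon\eta^{1-l}2^{(1-0.9l)j},\qquad
\|\partial_x^l\partial_y^mg_j\|\le C\epsilon\eta^{1-l}b^{1-m}2^{(1.7-0.9l-0.6m)j}.
\end{equation}
Sum the second bound over $j<n$. Using $2^{0.6(n-1)}\le1/b$ and $b\ge\epsilon^2$, we get the following.
\begin{center}
\begin{tabular}{cll}
\toprule
$(l,m)$ & Sum over $j<n$ & Size\\
\midrule
$(2,0)$ & $C\epsilon b/\eta$ & at most $C/\Lambda$ in every class\\
$(1,1)$ & $C\epsilon b^{-1/3}$ & at most $C\epsilon^{1/3}$ in every class\\
$(0,q)$ & $C\epsilon\eta b^{1-q}$ & at most $C/\Lambda$ in every class\\
$(1,2)$ & $C\epsilon/b$ & $C/\Lambda$ in $\B^\rho$ and $\B^\tau$\\
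$(2,1)$ & $C\epsilon/\eta$ & $C/\Lambda$ in $\B^\tau$\\
\bottomrule
\end{tabular}
\end{center}
The third row uses $b^{q-2}=\eb^2$ in $\B_q$, and $q=3$, $\eta\le b=\eb$ in the other two classes. For $2\le m<q$, the bound \eqref{eq:der} for $(0,m)$ is $b_j^{q-m}\le1$ times the bound for $(0,q)$. So these sums are also at most $C/\Lambda$.

Take $\Lambda$ large and then $\epsilon$ small. The gradient of $\sum_jg_j$ is then $\frac{L-\mu}2$-Lipschitz, and $\nabla_yg$ is $C^1$. This gives Assumption~\ref{a2}(ii). The bounds for $(0,m)$ give (iii). Together with the last two rows, they give the Lipschitz properties required in $\B^\rho$ and $\B^\tau$.

\emph{The upper level.} We have $\|\nabla_yf\|^2\le\frac{M^2}9\sum_{j\ge0}2^{-0.2j}\le M^2$. Since $2^{-0.8n}\le b^{4/3}$ and $\sqrt R\ge T\ge\Delta/(360\epsilon\eta)$, the Lipschitz constant of $\nabla_xf$ is at most
\[
C\frac\epsilon\eta b^{4/3}+\frac{2\epsilon}{\eta\sqrt R}\le Cb^{1/3}+C\epsilon^2\le L_{x,0}.
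\]

\emph{The hyper-objective.} The quantity $|\tilde h_j|/(a_jb_j)$ obeys the bound for $(0,2)$, so it is at most $1$. At $y^{(j)}=\tilde h_j(x)/a_j$ we therefore have $\psi'(y^{(j)}/b_j)=1$ and $\nabla_yg=0$. This point is $y^*(x)$. In particular $y^*(0)=0$, and
\[
\Phi(x)=2\epsilon\eta\,[H(t(x))-H(0)+\Gamma(x/\eta)].
\]
Since $H,\Gamma\ge0$, the initial gap is at most $180\epsilon\eta T\le\Delta$.

Let $w=x/\eta$ and suppose $t_T(x)\le1$. If $\|w\|\ge R$, Lemma~\ref{l:tree}(b) and $R=T^{4.5}$ give $\|\nabla\Phi(x)\|/(2\epsilon)\ge\sqrt R/2-CT\ge1$. If $\|w\|<R$, then $t=U^\top w$ and
\[
\nabla\Phi(x)/(2\epsilon)=U\nabla H(t)+\beta w/\|w\|,\qquad \beta=(\|w\|-R/2)_+/\sqrt R .
\]
When $\beta>0$, we have $\langle\nabla H(t),t\rangle/\|w\|\ge-2CT^2/R\ge-\frac12$. By Lemma~\ref{l:tree}(c), the displayed vector has squared norm at least $1-\beta+\beta^2\ge\frac34$. In both cases $\|\nabla\Phi(x)\|>\epsilon$.

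\emph{The oracle.} The factor $N\xi-1$ has mean zero, variance at most $N$, and absolute value at most $N$. It vanishes for the exact oracle. By \eqref{eq:der} and $\eta\le b$,
\[
\|\nabla g_0\|\le C\epsilon b,\qquad \|\nabla_{xy}g_0\|+\|\nabla_{yy}g_0\|\le C\epsilon,\qquad\|\nabla_yg_0\|\le C\epsilon\eta .
\]
With $N$ as in \eqref{eq:scales}, each variance constrained by Assumption~\ref{a3} is at most $C/\Lambda^2\le\sigma^2$. For the HVP oracle, $\|\nabla_yG-\nabla_yg\|\le C\epsilon\eta/\eb^2\le C/\Lambda\le\sigma$. \qed

\subsection{Proof of Lemma~\ref{l:g}}

Taylor's theorem in $y$ gives $\|\mathsf D_{b,v}\nabla_yg-\nabla_{yy}g\,v\|\le Cb^{q-2}\le C\eb$. For the other claims, fix a unit vector $v$ and put $\varphi=\langle\nabla_yg,v\rangle$. Then $\|\nabla\varphi\|\le L$ and $\nabla_x\varphi=\nabla_{xy}g\,v$. Also $\nabla_y\varphi=\nabla_{yy}g\,v$ is $\rho$-Lipschitz in $y$. Let $\varphi_h=\mathsf D_{h,v}g$. Its gradient is $C/h$-Lipschitz.

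\emph{The classes $\B_q$ and $\B^\rho$.} We claim that
\begin{equation}\label{eq:fd}
\|\nabla_x\varphi_h-\nabla_x\varphi\|\le Ch^{1/\lambda}\qquad\text{for all }h>0 .
\end{equation}
In $\B_q$, Taylor's theorem gives $|\varphi_h-\varphi|\le Ch^{q-1}$. Apply Lemma~\ref{l:landau} in $x$ to $\varphi_h-\varphi_{h/2}$, with $\alpha=1$ and $\ell=h^{q/2}$. This yields
\[
\|\nabla_x\varphi_h-\nabla_x\varphi_{h/2}\|\le Ch^{q/2-1}=Ch^{1/\lambda}.
\]
Thus $\varphi_{h/2^i}\to\varphi$ uniformly and the $x$-gradients converge uniformly. Their limit must be $\nabla_x\varphi$, and summing over $i$ proves \eqref{eq:fd}.

In $\B^\rho$, the stencil is exact on affine functions, so
\[
(\varphi_h-\varphi)(x,y)=\frac1h\sum_i\omega_i\int_0^{ih}(ih-\theta)\,v^\top\nabla_{yy}g(x,y+\theta v)\,v\,d\theta .
\]
The right side is $Ch$-Lipschitz in $x$, which is \eqref{eq:fd} with $\lambda=1$.

Taking $h=b$ in \eqref{eq:fd} proves (a). For (b), put $\nu=1/(1+\lambda)$. By \eqref{eq:fd},
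\[
\|\nabla_x\varphi(x,y)-\nabla_x\varphi(x',y)\|\le C\inf_{h>0}\bigl(h^{1/\lambda}+\|x-x'\|/h\bigr)\le C\|x-x'\|^\nu .
\]
The scales satisfy $\eta^\nu=\eb$ and $r^2=\eta^{1+\nu}$. So moving $x$ by at most $\eta$ changes $\nabla_x\varphi$ by at most $C\eb$. By Lemma~\ref{l:mixed} with $(\alpha,\beta)=(\nu,1)$, moving $y$ by at most $r$ changes it by at most $Cr^{2\nu/(1+\nu)}=C\eb$.

Now exchange the blocks in Lemma~\ref{l:mixed} and take $(\alpha,\beta)=(1,\nu)$. Moving $x$ by at most $\eta$ changes $\nabla_y\varphi$ by at most $C\eta^{(1+\nu)/2}=Cr$. Moving $y$ by at most $r$ changes it by at most $\rho r$. Since $r\le\eb$ and $v$ is arbitrary, (b) follows.

\emph{The class $\B^\tau$.} Lemma~\ref{l:mixed} applies in both directions with $\alpha=\beta=1$. Since $\eta=r$ and $r\log(2/r)\le C\eb$, this gives (b). Differentiating under the integral sign and using $\sum_i\omega_i=0$,
\[
\nabla_x\varphi_b(x,y)=\frac1b\sum_i\omega_i\int_0^{ib}\nabla_x\varphi(x,y+\theta v)\,d\theta .
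\]
Here $ib\le2r$ and $\sum_ii\omega_i=1$, so (a) follows from (b). \qed

\subsection{Proof of Lemma~\ref{l:stab}}

Put $R_1=2R_0\le r_0/2$ and $\mathcal Q=\ball(x,R_1)\times\ball(y^*(x),R_1)$. Every $(x'',y'')\in\mathcal Q$ satisfies $\|y''-y^*(x'')\|\le(1+\kappa)R_1=r_0$. By Assumptions~\ref{a1} and~\ref{a2}(i), $\|\nabla_yf(x'',\cdot)\|\le M'$ on $\ball(y^*(x''),r_0)$. Hence $\|z\|\le M'/\mu$ on $\mathcal Q$, and $|f(x'',y'')-\Phi(x'')|\le M'r_0$ there.

Fix $y''\in\ball(y^*(x),R_1)$ and let $a=\|\nabla_xf(x,y'')\|$. Move from $x$ by $R_1$ against this gradient. By Assumption~\ref{a1} and $L_{x,1}R_1\le1$, the value of $f$ falls by at least $R_1a/2-L_{x,0}R_1^2/2$. It can fall by at most
\[
\Phi(x)-\inf\Phi+2M'r_0\le2\Delta+2M'r_0 .
\]
So $a\le C$. Assumption~\ref{a1} now shows that $\|\nabla f\|\le C$ on $\mathcal Q$. It also shows that, on $\mathcal Q$, each partial gradient is $C$-Lipschitz in its own block.

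Apply Lemma~\ref{l:mixed} in both directions, with $\alpha=\beta=1$ and radius $R_0$, at the points of $\ball(x,R_0)\times\ball(y^*(x),R_0)$. In every class $\eta\le r$ and $r\log(2/r)\le C\eb$. Thus, within this set, $\nabla f$ changes by at most $C\eb$ when either block moves by at most $r$.

Join $(x,y^*(x))$ to $(x',y)$ by one move in $x$ and $\lceil\|y-y^*(x)\|/r\rceil$ moves of length at most $r$ in $y$. By the previous paragraph and Lemma~\ref{l:g}(b), each of $\nabla f$, $\nabla_{xy}g$ and $\nabla_{yy}g$ changes by at most $C\eb(1+\|y-y^*(x)\|/r)$. They are bounded and $\nabla_{yy}g\succeq\mu I$, so the same estimate holds for $z$ and $\bar\nabla$. For the last claim take $y=y^*(x')$, which is within $\kappa\eta\le\min\{\kappa r,R_0\}$ of $y^*(x)$. \qed

\subsection{Proof of Lemma~\ref{l:track}}

Write $d_k=\E\|y_k-y^*(x_k)\|^2$. Lemma~\ref{l:sgd} gives $d_0\le Cr^2$. The exact oracle has no variance, and for the SG oracle $N\ge r^{-2}$. In these two cases Lemma~\ref{l:sgd} gives
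\[
d_{k+1}\le C(d_k+\kappa^2\eta^2)/N^2+Cr^2\le d_k/2+Cr^2,
\]
which proves the claim.

For the HVP oracle, number all substeps of \texttt{Track} consecutively. Denote the states by $\tilde u_t=(\tilde x_t,\tilde y_t)$ and $v_t$, so that $\|\tilde x_{t+1}-\tilde x_t\|\le r^2$. Put
\[
e_t=v_t-\nabla_yg(\tilde u_t),\qquad E_t=\E\|e_t\|^2,\qquad Y_t=\E\|\tilde y_t-y^*(\tilde x_t)\|^2 .
\]
Condition on everything that determines $\tilde u_{t+1}$. The vector $\widehat J(\tilde u_{t+1}-\tilde u_t)$ has mean $\nabla_yg(\tilde u_{t+1})-\nabla_yg(\tilde u_t)$. Its second moment is at most $C_1\|\tilde u_{t+1}-\tilde u_t\|^2$, with $C_1$ depending on $L$ and $\sigma$. The new gradient sample is unbiased and independent of it. Since $\E\|v_t\|^2\le2L^2Y_t+2E_t$,
\[
E_{t+1}\le(1-r^2)E_t+C_1\bigl(r^4+c_0^2r^2(2L^2Y_t+2E_t)\bigr)+\sigma^2r^4 .
\]
An exact gradient step of size $c_0r\le1/L$ contracts the distance to the minimizer by $1-c_0r\mu$. By Minkowski's inequality,
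\[
\sqrt{Y_{t+1}}\le(1-c_0r\mu)\sqrt{Y_t}+c_0r\sqrt{E_t}+\kappa r^2 .
\]
Choose $c_0$ with $C_1c_0^2(8\kappa^2+2)\le\frac12$. We have $E_0\le L^2Y_0\le Cr^2$. So we can choose a constant $A\ge\kappa/c_0$ with $A^2\ge2(C_1+\sigma^2)$ such that
\[
\sqrt{E_t}\le Ar\qquad\text{and}\qquad\sqrt{Y_t}\le2Ar/\mu
\]
hold at $t=0$. Substitution into the two recursions shows that they then hold for all $t$. \qed

\subsection{Proof of Lemma~\ref{l:err}}

Condition on the history at the start of iteration $k$, and suppose $\mathcal E_k$ holds. By Lemma~\ref{l:stab}, $z(u_k)\in\ball(0,M'/\mu)$. On this ball, the estimates in steps 1 and 2 have bias at most $C\eb$, by Lemma~\ref{l:g}(a). Their variance is $0$, at most $C$, and at most $C/b^2$ for the exact, HVP and SG oracles, respectively. In each case it is at most $C\eb^2N$. Let $N_k$ be the number of SGD steps in step 1. Lemma~\ref{l:sgd} gives the conditional bound
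\begin{equation}\label{eq:z}
\E\|z_k-z(u_k)\|^2\le C\|z_{k-1}-z(u_k)\|^2/N_k^2+C\eb^2 .
\end{equation}
For the two noisy oracles, and for $k=0$, we have $N_k\ge1/\eb$. The right side is then at most $C\eb^2$.

For the exact oracle the iterates are deterministic, and $\|y_i-y^*(x_i)\|\le Cr$ by Lemma~\ref{l:track}. Let $k\ge1$. Pass from $u_{k-1}$ to $u_k$ through $(x_{k-1},y^*(x_{k-1}))$ and $(x_k,y^*(x_k))$. Lemma~\ref{l:stab} gives $\|z(u_k)-z(u_{k-1})\|\le C\eb$. For a large constant $N$, \eqref{eq:z} becomes
\[
\|z_k-z(u_k)\|^2\le\tfrac12\|z_{k-1}-z(u_{k-1})\|^2+C\eb^2 .
\]
Since $\mathcal E_k\subseteq\mathcal E_{k-1}$, induction again gives the bound $C\eb^2$.

It follows that the conditional mean of $\|m_k-\bar\nabla(u_k)\|$ is at most $C\eb$. Lemma~\ref{l:stab} bounds $\|\bar\nabla(u_k)-\nabla\Phi(x_k)\|$ by $C\eb(1+\|y_k-y^*(x_k)\|/r)$. Multiply by $\mathbf 1_{\mathcal E_k}$, take expectations, and use Lemma~\ref{l:track}. \qed

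\section{Proofs of Theorems~\ref{thm:low} and~\ref{thm:up}}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:low}}

Let $Q=\lfloor NT/10\rfloor$. Since $T\asymp1/(\epsilon\eta)$, the choice of scales gives $Q\ge c_1\epsilon^{-e_*}$ for some $c_1>0$. We may assume that the algorithm makes exactly $Q$ calls, and we regard its output as query $Q+1$. Set $d=T+\lceil640R^2T(Q+1)\rceil$. This is polynomial in $1/\epsilon$, and $d_y=n=O(\log(1/\epsilon))$. Draw $U$ uniformly among $d\times T$ matrices with orthonormal columns $U_1,\dots,U_T$.

Let $\xi_1,\dots,\xi_Q$ be the oracle's coins, and put $i_l=\xi_1+\dots+\xi_l$ and $i_0=0$. Markov's inequality gives $\Pr(i_Q\ge T)\le1/10$. Fix the algorithm's seed and any coins with $i_Q<T$. These are independent of $U$.

Define a \emph{reference run} as follows. Call $l$ is answered from \eqref{eq:inst}--\eqref{eq:oracle}, but with the columns of $U$ after the $i_l$th replaced by zero. Let $\tilde x_l$ be the $x$-part of query $l$ in this run. It depends on $U$ only through the first $i_{l-1}$ columns. Given those columns, each later column $U_m$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Since $\|\pi\|\le2R$, Chebyshev's inequality gives
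\[
\Pr\bigl(|\langle U_m,\pi(\tilde x_l/\eta)\rangle|\ge\tfrac14\bigr)\le\frac{64R^2}{d-T}\qquad(m>i_{l-1}).
\]
By a union bound, with probability at least $9/10$,
\begin{equation}\label{eq:good}
|t_m(\tilde x_l)|<\tfrac14\qquad\text{for all }l\le Q+1\text{ and }m>i_{l-1},
\end{equation}
where $t(\cdot)$ is formed with the full matrix $U$.

Assume \eqref{eq:good}. The inequalities are strict, so they also hold near $\tilde x_l$. If $\xi_l=0$, then $F$ and $G$ involve only the levels $j\ge1$, and $i_l=i_{l-1}$. If $\xi_l=1$, then $i_l=i_{l-1}+1$. In either case, Lemma~\ref{l:tree}(d) shows that the true and reference functions agree for all $x$ near $\tilde x_l$ and all $y$. By induction on $l$, the true run equals the reference run. Its output satisfies $|t_T|<\frac14$, so it is not $\epsilon$-stationary by Lemma~\ref{l:valid}.

Averaged over $U$, the success probability is at most $1/10+1/10$. Some fixed $U$ therefore has success probability at most $1/5$. Lemma~\ref{l:valid} supplies the remaining assertions. \qed

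\subsection{Proof of Theorem~\ref{thm:up}}

For any vectors $a$ and $m$, we have $\langle a,m/\|m\|\rangle\ge\|a\|-2\|m-a\|$. Combine this with the last claim of Lemma~\ref{l:stab}. On $\mathcal E_k$,
\begin{equation}\label{eq:desc}
\Phi(x_{k+1})\le\Phi(x_k)-\eta\|\nabla\Phi(x_k)\|+\eta Z_k,\qquad Z_k=2\|m_k-\nabla\Phi(x_k)\|+C\eb .
\end{equation}
Let $Z=\eta\sum_{k<K}\mathbf 1_{\mathcal E_k}Z_k$. Lemma~\ref{l:err} gives $\E Z\le C\eb\eta K\le Cc\Delta$, so $\Pr(Z>\Delta)\le Cc$. In every class $r^2\le\eb\eta$. Hence Lemma~\ref{l:track} gives
\[
\Pr\Bigl(\max_{k<K}\|y_k-y^*(x_k)\|>R_0\Bigr)\le CKr^2\le Cc .
\]
Choose $c$ so that these two probabilities sum to at most $1/4$.

Suppose that neither event occurs. Then $\mathcal E_0$ holds. If $\mathcal E_k$ holds, summing \eqref{eq:desc} gives $\Phi(x_{k+1})\le\Phi(0)+Z\le\Phi(0)+\Delta$. So $\mathcal E_k$ holds for all $k<K$. Summing \eqref{eq:desc} over all of them yields
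\[
\frac1K\sum_{k<K}\|\nabla\Phi(x_k)\|\le\frac{2\Delta}{\eta K}\le\frac\epsilon{12}.
\]
A uniformly chosen iterate then fails to be $\epsilon$-stationary with probability at most $1/12$. The total failure probability is at most $1/3$.

For the HVP oracle, $\lceil\eta/r^2\rceil\le N$. So each iteration makes $O(N)$ calls for every oracle, and initialization adds $O(r^{-2})$. In $\B_q$ and $\B^\rho$ we have $r^{-2}=1/(\eb\eta)=O(K)$, and the total is $O(KN)=O(\epsilon^{-e_*})$. In $\B^\tau$ we have $K=O(\epsilon^{-2}\log\frac1\epsilon)$ and $r^{-2}=b^{-2}=O(\epsilon^{-2}\log^2\frac1\epsilon)$, which give the three stated bounds. \qed

\end{document}
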